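# Tight Waiting-Time Bounds for Cycle-Based Scheduling in On-Demand Urban Air Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** VertiSync, a scheduling policy for on-demand Urban Air Mobility (UAM), works in cycles that service exactly the requests present at their start. We determine what this rule costs in mean waiting time when a Bernoulli demand approaches capacity at load $1-\epsilon$. Suppose that the limiting demand has several bottlenecks and fewer than one request per time step on every route. Then every policy that follows the rule has waiting time $\Omega(\epsilon^{-2})$, and we find the exact leading constant of the best cycle length. If a cycle may defer a fraction $\delta\le 1/2$ of its work, the optimal order becomes $1/(\epsilon(\epsilon+\delta))$. We attain this order with a policy that does not know the demand. With discretized battery levels, the policy works for every strongly connected network and every fleet size. A family of symmetric networks shows that its guarantee is tight in the worst case, up to an absolute constant, for $\epsilon\le10^{-3}$.

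## I. Introduction

An air taxi saves time only if its passengers do not wait long to board. Near capacity, this wait depends on how takeoffs and rebalancing flights are scheduled. This paper studies how short it can be made.

Pooladsanj, Savla and Ioannou [1] proposed VertiSync, which builds on the batch policies of [3]. It needs no knowledge of the demand, and they show that it maximizes throughput in symmetric networks with enough aircraft. Their follow-up [2] extends the throughput analysis to reversible networks. These results concern whether the queues stay bounded. The size of the waiting time is assessed by simulation.

The queueing literature leaves two gaps. The first is the cost of cycles. At load $1-\epsilon$, gated cycles give waiting times of order $1/\epsilon$ at a single server [4]. Standard batching in packet switches instead uses frames of order $1/\epsilon^2$ [5], which motivated the earlier start of service in [6]. We know of no lower bound that covers general networks, adaptive cycle lengths and partial clearing.

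The second gap is the best possible order when changing the flight pattern takes time, as it does when aircraft must be rebalanced. If the demand is known, a periodic timetable gives order $1/\epsilon$. For general constraints and policies that use no rate information, the best guarantees we know of are for variants of MaxWeight [7], [8], [9]. They can be tuned close to $1/\epsilon$, but grow faster than it.

Our contributions, in the model of [1] with discretized battery levels, are as follows:

1. A demand-independent cycle policy that defers at most a fraction $\delta$ of each queue. Its waiting time is $O(1/(\epsilon(\epsilon+\delta)))$, with no assumption on symmetry or fleet size. A variant bounds the backlog under time-varying demand.
2. A matching lower bound for every demand direction with several bottlenecks and rates below one per step. For $\delta=0$ we obtain the exact constant of the cycle length. In the symmetric setting of [1], demand that is equal in opposite directions always has several bottlenecks.
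3. Networks on which our policy's dependence on $\epsilon$, $\delta$ and the two network parameters in its guarantee is simultaneously optimal.

Section II gives the model. Section III presents the policy and the lower bounds, Section IV gives the worst-case networks, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. Network and Operational Constraints

Time is discrete. Each of the $P$ origin-destination (O-D) pairs has one route, which is a sequence of slots. An airborne aircraft advances one slot per step, and a slot holds at most one aircraft. Each vertiport has one takeoff link, one landing link, some vertipads and parking for the whole fleet. Takeoffs and landings occupy a vertipad for a fixed time.

The fleet consists of any finite positive number of identical aircraft, each carrying at most one request. Flights use energy, and parked aircraft can recharge. We assume that energies are integer multiples of a common unit, that a full battery suffices for every route, and that every vertiport can be reached from every other.

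As in [1], all policies are safe by construction: an aircraft takes off only if its entire flight is compatible with those already launched.

The system starts in a *home state*, with all aircraft parked and charged. The states reachable from home, with aircraft treated as interchangeable, form a finite directed *state graph*. An edge is one time step, labeled by its takeoff vector in $\{0,1\}^P$. The graph is strongly connected, because we can always land the fleet and ferry the aircraft home one at a time.

### B. Clearing Time

Let $D$ be the set of $x\ge0$ that are dominated by a convex combination of the mean takeoff vectors of simple cycles of the state graph. Such cycle descriptions are also used in wireless scheduling with delays [10]. The polytope $D$ contains a positive multiple of every unit vector $\mathbf e_p$. Define

$$
Y=\{y\ge0:\ y\cdot x\le1\ \text{ for all }x\in D\},\qquad \|x\|=\max_{y\in Y}y\cdot x .
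$$

The function $\|\cdot\|$ is monotone and sublinear. For $x\ge0$, duality gives $\|x\|=\min\{\theta\ge0:x\in\theta D\}$, so we call it the *clearing time* of $x$. We write

$$
|x|=\sum_p x_p,\qquad w_p=\|\mathbf e_p\|\ge1,\qquad \Gamma=\sum_p w_p .
$$

Every $y\in Y$ satisfies $y_p\le w_p$.

**Lemma 1.** There are finite constants $\Delta_0,\Delta\ge0$ such that:

- (i) the vector $x$ of takeoffs in any $u$ consecutive steps satisfies $\|x\|\le u+\Delta_0$;
- (ii) for every integer vector $x\ge0$, some timetable from home to home has at least $x_p$ flights on each route $p$ and lasts at most $\|x\|+\Delta$ steps.

*Proof.* See Appendix A.

Thus $\Delta$ is the overhead of switching between flight patterns and repositioning the fleet.

### C. Demand and Performance Metric

In each step, a request for pair $p$ arrives with probability $\lambda_p$, independently of everything else, where $\lambda\ne0$. It is serviced when its aircraft takes off, in a later step. Let $Z(t)$ and $S(t)$ count the arrivals and services before step $t$. Put

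$$
Q(t)=Z(t)-S(t),\qquad X(t)=Z(t)-\lambda t .
$$

The *load* is $\rho=\|\lambda\|=1-\epsilon$. The network is *under-saturated* if $\limsup_t\mathbb E|Q(t)|<\infty$. By Lemma 1(i), this is impossible when $\rho>1$.

The *mean waiting time* is

$$
W=\limsup_{N\to\infty}\frac{\mathbb E[\text{total wait of the requests that arrive before step }N]}{|\lambda|N}.
$$

The upper limit of the time average of $\mathbb E|Q(t)|$ is at most $|\lambda|W$.

**Definition 1.** A *cycle policy* divides time into cycles. The length of a cycle is fixed at its start, and may depend on the past, on $\lambda$ and on random choices. Only requests present at the start are serviced during the cycle.

The policy has *deferral at most $\delta$* if, whenever a cycle starts with queue $Q$, the part $r$ of $Q$ left unserviced satisfies $\|r\|\le\delta\|Q\|$. It is a *clearing policy* if this holds with $\delta=0$.

VertiSync is a clearing policy, whichever solution of its integer program is used. A step spent waiting with empty queues counts as a cycle.

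Let $[t^-,t^+)$ be the cycle containing step $t$, and let $T(t)=t^+-t^-$. The cycle length seen by a typical request is

$$
\overline T=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\,T(t).
$$

A request arriving in step $t$ waits at least $t^+-t$, and its arrival is independent of $t^+$. Over any initial part of a cycle, $t^+-t$ averages at least half the cycle length. Hence every cycle policy satisfies

$$
W\ge \overline T/2. \tag{1}
$$

## III. Network-Wide Scheduling with Deferral

### A. The Deferral Policy

In a cycle of length $T$, the work arriving at two equally loaded bottlenecks differs by about $\sqrt T$. A clearing policy leaves one of them idle for that long in the next cycle. Since the spare time is only $\epsilon T$, this suggests that $T$ must be of order $\epsilon^{-2}$. Our policy carries such fluctuations forward, so that they can cancel.

**Definition 2 (Deferral Policy).** Fix $\delta\in[0,1/2]$. When a cycle starts with queue $Q$, set $s_p=0$ wherever $Q_p=0$. Choose the other entries $s_p>0$ to minimize

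$$
\delta\|s\|+\sum_{p:\,Q_p>0}w_p\,(s_p-Q_p\ln s_p). \tag{2}
$$

Service the $\lceil s_p\rceil$ oldest requests of each pair, using a timetable from Lemma 1(ii). Idle at home as needed, so that the cycle lasts

$$
T=\lceil\|s\|+\Gamma+\Delta\rceil \tag{3}
$$

steps.

The timetable fits because $\|\lceil s\rceil\|\le\|s\|+\Gamma$. Put $R=Q-s$. The optimality condition of the convex program (2) gives a vector $y\in Y$ with

$$
y\cdot s=\|s\|,\qquad w_pR_p=\delta\,y_ps_p\quad\text{for all }p. \tag{4}
$$

Therefore $0\le R\le\delta s$, and at most a fraction $\delta$ of each queue is deferred. For $\delta=0$ we recover the clearing rule $s=Q$.

*Remark 1.* Equation (4) says that $s$ is a proportionally fair allocation [11] with weights $w_pR_p$. The weights come from the requests that will be *left behind*, which is what makes the analysis work for long cycles. Proportional allocation with queue-dependent cycle lengths was studied for deterministic traffic flows in [12]. The weighted quadratic form in our proof comes from bandwidth sharing [13].

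### B. Waiting Time of the Deferral Policy

**Theorem 1.** For every network and fleet in Section II and every $\delta\in[0,1/2]$, the Deferral Policy keeps the network under-saturated whenever $\rho<1$. If $0<\epsilon\le1/2$, then

$$
W\le\frac{56}{\epsilon}\left(\Delta+\frac{\Gamma}{\epsilon+\delta}\right).
$$

*Proof.* See Appendix B.

One motivation for VertiSync is that the arrival rates may change over time. To cover this case, let $a\in D$ maximize $\sum_pw_p\ln a_p$. Replace (2) by the minimization, over $s\in\mathbb R^P$, of

$$
\delta\|s\|^2+\sum_p \frac{w_p}{a_p}(Q_p-s_p)^2. \tag{5}
$$

This is a proximal step in the sense of Moreau [14].

**Theorem 2.** Let $0<\delta\le1/2$ and $0<\epsilon<1$. Let the arrival probabilities be any deterministic sequence $\lambda(t)$ with $\|\lambda(t)\|\le1-\epsilon$. The policy based on (5) has deferral at most $\delta$ and satisfies

$$
\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\|Q(t)\|\le\frac{21}{\epsilon}\left(\Delta+\frac\Gamma\delta\right).
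$$

*Proof.* See Appendix C.

*Remark 2.* Both proofs use the network only through its state graph and Lemma 1. They therefore also give order $1/\epsilon$ for packet switches with reconfiguration delay and Bernoulli arrivals. We make no claim about computational efficiency, and $\Delta$ can be large.

### C. Fundamental Limits on Waiting Time

Fix a demand direction $\nu\ge0$ with $\|\nu\|=1$. Its *bottlenecks* are the capacity constraints that it makes tight:

$$
F=\{y\in Y:y\cdot\nu=1\}.
$$

For independent standard normal variables $G_p$, define the Gaussian width

$$
\omega=\mathbb E\max_{y\in F}\sum_p y_p\sqrt{\nu_p(1-\nu_p)}\,G_p .
$$

We say that $\nu$ has *several bottlenecks* if two elements of $F$ differ on the support of $\nu$. When all $\nu_p<1$, this is equivalent to $\omega>0$.

**Theorem 3.** Fix a network, a fleet and a direction $\nu$ with $\nu_p<1$ for all $p$. Let $\lambda=(1-\epsilon)\nu$. There are $c,\epsilon_0>0$, depending only on the network, the fleet and $\nu$, such that the following hold.

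- (a) For $0<\epsilon\le\epsilon_0$, every policy has $W\ge c/\epsilon$.
- (b) If $\omega>0$ and $0<\epsilon\le\epsilon_0$, every cycle policy with deferral at most $\delta\le1/2$ has
$$W\ge\frac{c}{\epsilon(\epsilon+\delta)}.$$
- (c) The infimum of $\epsilon^2\overline T$ over clearing policies tends to $\omega^2$ as $\epsilon\to0$. The Deferral Policy with $\delta=0$ attains this limit. If $\omega=0$, that policy has $W=O(1/\epsilon)$.

*Proof.* See Appendix D.

Part (a) is the classical heavy-traffic bound, included for comparison. All the lower bounds allow the policy to know $\lambda$.

Several bottlenecks arise naturally in the setting of [1]. Suppose that every pair $p$ has an opposite pair $\bar p$, and put $x^{\rm sym}_p=\max(x_p,x_{\bar p})$. Call $D$ *symmetric* if $x\in D$ implies $x^{\rm sym}\in D$. Assumption 1 of [1] gives this property to the throughput region described there.

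**Corollary 1.** If $D$ is symmetric and $\nu_p=\nu_{\bar p}<1$ for all $p$, then $\omega>0$. VertiSync then satisfies

$$
\liminf_{\epsilon\to0}\epsilon^2W\ge\omega^2/2,
$$

whereas the Deferral Policy with any fixed $\delta>0$ has $W=\Theta(1/\epsilon)$.

*Proof.* See Appendix D.

## IV. A Worst-Case Network

We now show that the dependence of Theorem 1 on $\Gamma$ and $\Delta$ is also tight. Fix integers $n\ge2$ and $m\ge1$. The network has a hub and $n$ spokes, with an outbound route $p_i$ and an inbound route $\bar p_i$ for spoke $i$.

Each route consists of its origin's takeoff slot, then $n$ stages, and then its destination's landing slot. A stage has positions $0,\dots,2m$. Stage $i$ contains shared slots $c_{i,0},\dots,c_{i,m}$, used as follows:

- $p_i$ uses $c_{i,l}$ at position $2l$, for $0\le l\le m$;
- each $p_j$ with $j\ne i$ uses $c_{i,l}$ at position $l$, for $1\le l\le m$;
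- each $\bar p_j$ with $j\ne i$ uses $c_{i,0}$ at position $0$.

All other stage slots are private to one route. The airspace constraints are therefore exactly these:

1. All takeoffs in one step are on the routes of a single spoke.
2. Outbound takeoffs to different spokes are more than $m$ steps apart.

Each vertiport has two vertipads with one-step occupancy, so vertipads never constrain the schedule. Recharging after a flight takes one step. An aircraft is then ready again within $H=O(nm)$ steps of its takeoff. The home state has at least $H$ aircraft at each spoke and at least $nH$ at the hub.

Both routes of any one spoke can be flown in every step. Together with constraint 1, this gives

$$
\|x\|=\sum_{i=1}^n\max(x_{p_i},x_{\bar p_i})\qquad(x\ge0).
$$

Thus $D$ is symmetric, $\Gamma=2n$, and we may take $\Delta_0=0$. To clear $x$, we fly the spokes in turn in both directions, pause $m$ steps after each, and finally wait $H$ steps. So we may take $\Delta=nm+H=O(nm)$.

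**Theorem 4.** There is an absolute constant $c>0$ with the following property. In this network, let $\lambda_p=(1-\epsilon)/n$ for all $p$, where $0<\epsilon\le10^{-3}$. Every policy has $W\ge c\,nm/\epsilon$. Every cycle policy with deferral at most $\delta\le1/2$ has

$$
W\ge\frac c\epsilon\left(nm+\frac n{\epsilon+\delta}\right).
$$

*Proof.* See Appendix E.

For this demand, $\omega^2=(n-1)/\pi$. By Theorem 3(c), for fixed $n$ and $m$, the best clearing policy has $\overline T\sim(n-1)/(\pi\epsilon^2)$.

## V. Conclusion

For demand with several bottlenecks and rates below one per step, clearing every cycle costs a factor of order $1/\epsilon$ in waiting time. Permission to defer any fixed fraction of the requests removes this factor, without knowledge of the demand. The optimal leading constant over all policies, and efficient computation of the timetables, are not settled here.

## Appendix A: Proof of Lemma 1

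(i) The $u$ steps form a walk in the state graph. It decomposes into one simple path and simple cycles of total length at most $u$. The takeoffs of a cycle of length $\ell$ have clearing time at most $\ell$. Take $\Delta_0$ to be the largest clearing time of the takeoffs along a simple path.

(ii) Let simple cycle $j$ have length $\ell_j$ and mean takeoff vector $\mu_j$. There are $\theta_j\ge0$ with $\sum_j\theta_j=\|x\|$ and $x\le\sum_j\theta_j\mu_j$. For each $j$, go from home to that cycle, traverse it $\lceil\theta_j/\ell_j\rceil$ times, and return home. The time used beyond $\|x\|$ is bounded independently of $x$. ∎

## Appendix B: Proof of Theorem 1

Pairs with $\lambda_p=0$ stay empty, so we omit those coordinates. Put $\nu=\lambda/\rho$ and

$$
\langle x,z\rangle=\sum_p\frac{w_px_pz_p}{\nu_p},\qquad \|x\|_\nu^2=\langle x,x\rangle .
$$

For $y\in Y$ we have $\sum_py_p^2\nu_p/w_p\le y\cdot\nu\le1$. Cauchy–Schwarz and the Bernoulli variances give

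$$
-\|x\|_\nu\le y\cdot x\le\|x\|_\nu\quad(y\in Y),\qquad \mathbb E\|X(u)\|_\nu^2\le\Gamma u. \tag{6}
$$

Write $\theta=\|s\|$ and $h=\Gamma+\Delta+1$. By (3),

$$
T\ge\max(\theta,\Gamma),\qquad \theta^2\ge T^2-2hT. \tag{7}
$$

Primes denote quantities in the next cycle. If $\xi$ is the centered arrival vector of the current cycle, then

$$
R'+s'=Q'=\lfloor R\rfloor+\rho T\nu+\xi\le R+\rho T\nu+\xi. \tag{8}
$$

**Step 1: drift for $\delta>\epsilon/2$.** By (4), Cauchy–Schwarz and $y\cdot\nu\le1$,

$$
\langle R,\nu\rangle=\delta\theta,\qquad
\langle R,s\rangle=\delta\sum_p\frac{y_ps_p^2}{\nu_p}\ge\delta\,(y\cdot s)^2=\delta\theta^2 .
$$

The same relations hold in the next cycle. Define $\Psi=\|R\|_\nu^2+\delta\theta^2$. Taking the inner product of (8) with $R'\ge0$ yields

$$
\Psi'\le\langle R',R+\xi\rangle+\delta\rho T\theta'
\le\sqrt{\Psi'}\,\sqrt{\|R+\xi\|_\nu^2+\delta\rho^2T^2}.
$$

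Hence $\Psi'\le\|R+\xi\|_\nu^2+\delta\rho^2T^2$. Using (6), (7) and $1-\rho^2\ge\epsilon$, we get

$$
\mathbb E[\Psi'-\Psi\mid Q]\le-\delta\epsilon T^2+(\Gamma+2\delta h)T. \tag{9}
$$

**Step 2: drift for $\delta\le\epsilon/2$.** Since $\|R\|\le\delta T$, (6) and (8) give

$$
\theta'\le\|Q'\|\le(1-\epsilon/2)T+\|\xi\|_\nu .
$$

By convexity, $\theta'^2\le(1-\epsilon/2)T^2+(2/\epsilon)\|\xi\|_\nu^2$. Therefore

$$
\mathbb E[\theta'^2-\theta^2\mid Q]\le-\frac\epsilon2T^2+\left(2h+\frac{2\Gamma}\epsilon\right)T. \tag{10}
$$

**Step 3: steady state.** The queues at cycle starts form a Markov chain. The empty state is reachable from every state, because $R\le Q/3$ and a cycle has no arrivals with positive probability. Also $|Q|\le P\|Q\|\le2PT$, so the sublevel sets of $T$ are finite. By Foster's criterion, the chain is positive recurrent on the states reachable from $0$. Let $\mathbb E_*$ denote stationary expectation.

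We use the comparison theorem [15, Theorem 14.3.7]: if a finite nonnegative function of a positive recurrent chain has drift at most $-f_1+f_2$, with $f_1,f_2\ge0$, then $\mathbb E_*f_1\le\mathbb E_*f_2$.

The right sides of (9) and (10) have the form $-\alpha T^2+\beta T$, which is at most $-\alpha T^2/2+\beta^2/(2\alpha)$. The comparison theorem first gives $\mathbb E_*T^2<\infty$, and then

$$
T_*:=\frac{\mathbb E_*T^2}{\mathbb E_*T}\le\frac\beta\alpha .
$$

If $\epsilon\le1/2$, then $h\le\Delta+2\Gamma/(\epsilon+\delta)$, and both cases give

$$
T_*\le\frac{14}\epsilon\left(\Delta+\frac\Gamma{\epsilon+\delta}\right). \tag{11}
$$

**Step 4: waiting time.** The system regenerates whenever a cycle starts with empty queues. Given $Q$, the expected sum of $|Q(t)|$ over a cycle is at most $T|Q|+|\lambda|T^2/2$. This has finite stationary mean, so the expected sum over a regeneration period is finite. Conditioning on the last regeneration shows that this number bounds $\mathbb E|Q(t)|$ for every $t$. The network is thus under-saturated.

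Apply Wald's identity and the elementary renewal theorem to the periods that begin before step $N$. This gives

$$
\overline T\le T_*,\qquad W\le\frac{\mathbb E_*[T|Q|]}{|\lambda|\,\mathbb E_*T}+\frac{T_*}2 .
$$

Now let $\rho\ge1/2$, so that $|\lambda|T\ge|\lambda|\Gamma\ge\rho\ge1/2$. The number of arrivals in a cycle has conditional second moment at most $|\lambda|^2T^2+|\lambda|T\le3|\lambda|^2T^2$. Since $R\le Q/3$, stationarity and Minkowski's inequality give

$$
(\mathbb E_*|Q|^2)^{1/2}\le\tfrac32\sqrt3\,|\lambda|\,(\mathbb E_*T^2)^{1/2}.
$$

Cauchy–Schwarz now gives $W\le4T_*$, and (11) completes the proof. ∎

## Appendix C: Proof of Theorem 2

Optimality of $a$ gives $\sum_pw_px_p/a_p\le\Gamma$ for every $x\in D$. Hence (6) holds with $a$ in place of $\nu$, for the centered arrivals in any $u$ steps.

The minimizer of (5) is nonnegative, since replacing $s$ by its positive part leaves $\|s\|$ unchanged and moves $s$ toward $Q$. Its optimality condition is $w_pR_p=\delta\|s\|a_py_p$ for some $y\in Y$. Thus $0\le R\le\delta\|s\|a$, and $\|R\|\le\delta\|s\|\le\delta\|Q\|$.

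Let $\Psi=\|R\|_a^2+\delta\|s\|^2$ be the minimum of (5). In the next cycle's minimization, use the mean arrival vector of the current cycle as a candidate. Its clearing time is at most $(1-\epsilon)T$, so

$$
\Psi'\le\|\lfloor R\rfloor+\xi\|_a^2+\delta(1-\epsilon)^2T^2 .
$$

Consequently (9) holds, conditionally on the past.

Put $K=(2h+\Gamma/\delta)/\epsilon\le3(\Delta+\Gamma/\delta)/\epsilon$. Sum (9) over the cycles that start before step $N$, and let $T_{\rm last}$ be the length of the last one. Since $\Psi$ starts at zero,

$$
\mathbb E\sum_kT_k^2\le K\,(N+\mathbb E\,T_{\rm last})\le KN+\frac{K^2}2+\frac12\,\mathbb E\sum_kT_k^2 .
$$

These expectations are finite because arrivals are bounded. Hence $\mathbb E\sum_kT_k^2\le2KN+K^2$.

Throughout a cycle, the expectation of $\|Q(t)\|$ given the history at its start is at most $(1+\delta)T+T+\sqrt{\Gamma T}\le7T/2$. The upper limit of the time average is therefore at most $7K$. ∎

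## Appendix D: Proofs of Theorem 3 and Corollary 1

Fix $y_0\in F$ and define

$$
g(u)=\mathbb E\max_{y\in F}y\cdot X(u),\qquad J(t)=t-y_0\cdot S(t).
$$

The quantity $J$ is the unused time of bottleneck $y_0$. By (6), $0\le g(u)\le\sqrt{\Gamma u}$. The Lindeberg central limit theorem, with uniform integrability from (6), gives

$$
g(u)/\sqrt u\to\omega\qquad\text{as }u\to\infty\text{ and }\epsilon\to0\text{ jointly}. \tag{12}
$$

By Lemma 1(i), for $t\le t'$ and $y\in F$,

$$
(y-y_0)\cdot(S(t')-S(t))\le J(t')-J(t)+\Delta_0. \tag{13}
$$

In particular, every increment of $J$ is at least $-\Delta_0$.

Consider a cycle policy with deferral at most $\delta\le1/2$. Let $r(t)$ be the vector deferred by the cycle containing $t$. From $\|Q(t^-)\|\le T(t)+\Delta_0+\|r(t)\|$ we obtain

$$
\|Q(t^-)\|\le2T(t)+2\Delta_0,\qquad \|r(t)\|\le2\delta T(t)+\Delta_0. \tag{14}
$$

The arrivals in this cycle have clearing time at most $\Gamma T(t)$. Moreover, $J(t^+)\le J(t)+T(t)$ and $\mathbb EJ(t)=\epsilon t+\mathbb E[y_0\cdot Q(t)]$. Hence

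$$
\mathbb EJ(t^+)\le\epsilon t+(\Gamma+3)\,\mathbb ET(t)+2\Delta_0. \tag{15}
$$

**Lemma 2.** For $0<\epsilon<1$ and every integer $u\ge1$, such a policy satisfies

$$
g(u)-\epsilon u\le3\Delta_0+4\delta\overline T+4\sqrt{\Gamma\overline T}.
$$

*Proof.* We may assume $\overline T<\infty$. A cycle services only requests present at its start, so $Z(t^-)=S(t^+)+r(t)$. For $y\in F$, the vector $z=y-y_0$ is orthogonal to $\lambda$. Therefore

$$
z\cdot X(t)=z\cdot S(t^+)+z\cdot r(t)+z\cdot(X(t)-X(t^-)).
$$

By (6) and (14), the sum of the last two terms has absolute value at most

$$
B(t)=2\delta T(t)+\Delta_0+2\|X(t)-X(t^-)\|_\nu .
$$

For $b\le t$, the event $t^-=b$ is decided before the arrivals of step $b$. Thus (6) and Jensen's inequality give

$$
\mathbb EB(t)\le2\delta\,\mathbb ET(t)+\Delta_0+2\sqrt{\Gamma\,\mathbb ET(t)} .
$$

Subtract the identity at $t$ from the identity at $t+u$, and apply (13). Maximizing over $y$ and taking expectations yields

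$$
g(u)\le\mathbb E\big[J((t+u)^+)-J(t^+)\big]+\Delta_0+\mathbb EB(t)+\mathbb EB(t+u).
$$

Sum over $t<N$. The $J$ terms telescope to at most $\sum_{t=N}^{N+u-1}\mathbb EJ(t^+)+u\Delta_0$. Since $\overline T<\infty$, there is a sequence $N\to\infty$ along which $\sum_{t=N}^{N+u-1}\mathbb ET(t)$ is bounded. Along it, (15) bounds the $J$ terms by $\epsilon uN+O(1)$. Divide by $N$ and use concavity of the square root. ∎

**Part (a).** For any policy and $t\ge u$, Lemma 1(i) gives

$$
y_0\cdot Q(t)\ge y_0\cdot(X(t)-X(t-u))-\epsilon u-\Delta_0. \tag{16}
$$

The left side is also nonnegative. Take $u=\lceil\epsilon^{-2}\rceil$, and let $\sigma^2=\sum_py_{0,p}^2\nu_p(1-\nu_p)>0$. The expected positive part of the right side, multiplied by $\epsilon$, tends to $\mathbb E(\sigma G-1)_+>0$, where $G$ is standard normal. Since $y_0\cdot Q\le\Gamma|Q|$, part (a) follows.

**Part (b).** Take $u=\lceil\omega^2/(16\epsilon^2)\rceil$. For small $\epsilon$, (12) gives $g(u)\ge\omega\sqrt u/2$, and Lemma 2 gives

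$$
\frac{\omega^2}{32\epsilon}\le4\delta\overline T+4\sqrt{\Gamma\overline T}.
$$

One of the two terms on the right is at least half of the left side. In either case $\overline T\ge c'/(\epsilon(\epsilon+\delta))$ for some $c'=c'(\omega,\Gamma)>0$. Now apply (1).

**Part (c), lower bound.** We may assume $\omega>0$ and $\overline T<\infty$. Fix $0<\eta<\min(1,\omega)$. By (12), there is $u_1$ such that, for small $\epsilon$,

$$
g(u)-2\Delta_0\ge(\omega-\eta)\sqrt u\qquad\text{for all }u\ge u_1 .
$$

We first show that little time is spent in cycles shorter than $u_1$. During such a cycle, a clearing policy has $Q_p(t)\le2u_1$ for all $p$, so $y_0\cdot Q(t)\le2\Gamma u_1$.

Maximize (16) over $u\le u_0$. As $\epsilon\to0$, the right side converges in law to the maximum of $u_0$ steps of a nondegenerate mean-zero random walk, minus $\Delta_0$. This maximum tends to infinity in probability as $u_0\to\infty$. So we can choose $u_0$ such that, for small $\epsilon$ and every clearing policy,

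$$
\mathbb P(T(t)<u_1)\le\eta\qquad(t\ge u_0).
$$

Let $N\to\infty$ along a sequence on which $\mathbb ET(N)$ is bounded. Let $\mathcal K$ be the set of cycles that have length $T_k\ge u_1$ and end by time $N$. Then

$$
\mathbb E\sum_{k\in\mathcal K}T_k\ge(1-\eta)N-O(1). \tag{17}
$$

The arrivals $Z_k$ of cycle $k$ are exactly the services of cycle $k+1$. The successors of the cycles in $\mathcal K$ are disjoint intervals in $[0,N^+)$. Their complement consists of at most $\#\mathcal K+1$ intervals. Applying (13) on all these intervals gives

$$
J(N^+)\ge\sum_{k\in\mathcal K}\Big(\max_{y\in F}(y-y_0)\cdot Z_k-2\Delta_0\Big)-\Delta_0 .
$$

Membership in $\mathcal K$ is known at the start of a cycle. Given the history at that time, the maximum has mean $g(T_k)$. By (15),

$$
(\omega-\eta)\,\mathbb E\sum_{k\in\mathcal K}\sqrt{T_k}\le\epsilon N+O(1). \tag{18}
$$

Hölder's inequality gives

$$
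\Big(\mathbb E\sum_{k\in\mathcal K}T_k\Big)^3\le\Big(\mathbb E\sum_{k\in\mathcal K}\sqrt{T_k}\Big)^2\;\mathbb E\sum_{k\in\mathcal K}T_k^2 .
$$

The last factor is at most $\sum_{t<N}\mathbb ET(t)$. Together with (17) and (18), this yields $\epsilon^2\overline T\ge(1-\eta)^3(\omega-\eta)^2$. Since $\eta$ was arbitrary, the lower bound follows.

**Part (c), upper bound.** Use the notation of Appendix B, with $\delta=0$ and $\epsilon\le1/2$. Then $Q'$ is the arrival vector of the current cycle, and $\theta'=\|Q'\|$. The constants $C_i$ below do not depend on $\epsilon$ or $T$.

For each vertex $y$ of $Y$ outside $F$, the variable $(y-y_0)\cdot Q'$ has conditional mean $-\rho(1-y\cdot\nu)T$ and variance $O(T)$. The inequality $v_+\le(v+b)^2/(4b)$, valid for $b>0$, shows that its positive part has bounded mean. Summing over these vertices gives

$$
\mathbb E[\theta'\mid Q]\le\rho T+g(T)+C_1 .
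$$

By (6), the conditional variance of $\theta'$ is at most $\Gamma T$. Hence

$$
\mathbb E[\theta'^2\mid Q]\le\rho^2T^2+2Tg(T)+C_2T .
$$

Stationarity and (7) now give

$$
(1-\rho^2)\,\mathbb E_*T^2\le2\,\mathbb E_*[Tg(T)]+C_3\,\mathbb E_*T .
$$

If $\omega=0$, all elements of $F$ agree on the support of $\nu$, so $g\equiv0$. Then $\overline T\le T_*=O(1/\epsilon)$ and $W\le4T_*=O(1/\epsilon)$.

Otherwise fix $\eta>0$. By (12), $g(T)\le(\omega+\eta)\sqrt T+C_4(\eta)$ for small $\epsilon$. Since $\mathbb E_*T^{3/2}\le(\mathbb E_*T\;\mathbb E_*T^2)^{1/2}$, we obtain

$$
\epsilon(2-\epsilon)T_*\le2(\omega+\eta)\sqrt{T_*}+C_5(\eta).
$$

Thus $\limsup_{\epsilon\to0}\epsilon^2T_*\le(\omega+\eta)^2$. Since $\overline T\le T_*$, this completes the proof. ∎

**Proof of Corollary 1.** For each unordered pair $\{p,\bar p\}$, move its entire weight $y_{0,p}+y_{0,\bar p}$ to either one of its two directions. Any resulting vector $y$ satisfies $y\cdot x\le y_0\cdot x^{\rm sym}\le1$ on $D$, and $y\cdot\nu=1$. So all these vectors lie in $F$.

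The maximum of two independent standard normal variables has mean $1/\sqrt\pi$. Therefore

$$
\omega\ge\sum_{\{p,\bar p\}}(y_{0,p}+y_{0,\bar p})\sqrt{\nu_p(1-\nu_p)/\pi}>0 .
$$

The remaining claims follow from (1) and Theorems 1 and 3. ∎

## Appendix E: Proof of Theorem 4

We may assume $W<\infty$.

**All policies.** Put $u=\lfloor nm/(4\epsilon)\rfloor$ and $b=\rho u/n\ge64$. Call a step *idle* if it has no outbound takeoff. Let $I_t$ be the number of idle steps in the window $[t,t+u)$. Let $U_t$ be the number of spokes with no outbound takeoff in that window. Constraint 2 gives

$$
U_t\ge n-1-I_t/m .
$$

The outbound arrivals for each spoke in the window have mean $b$ and mean absolute deviation at most $\sqrt b$. Those for the $U_t$ unserved spokes are still waiting at the end of the window. Hence

$$
\mathbb E|Q(t+u)|\ge b\,\mathbb EU_t-n\sqrt b .
$$

Outbound requests arrive at total rate $\rho$, so the expected number of idle steps before $N$ is at most $\epsilon N+\mathbb E|Q(N)|$. Let $N\to\infty$ along a sequence on which $\mathbb E|Q(N)|$ is bounded. The average of $\mathbb EI_t$ over $t\le N-u$ is then at most $\epsilon u+o(1)$.

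Since $n-1-\epsilon u/m\ge n/4$, the corresponding average of $\mathbb EU_t$ is at least $n/4-o(1)$. It follows that

$$
2\rho W=|\lambda|W\ge\frac{nb}4-n\sqrt b\ge\frac{nb}8=\frac{\rho u}8 .
$$

Thus $W\ge u/16\ge nm/(128\epsilon)$.

**Cycle policies.** Here $F=\{y\ge0:y_{p_i}+y_{\bar p_i}=1\text{ for all }i\}$. So $g(u)$ is $n/2$ times the mean absolute value of $X_{p_1}(u)-X_{\bar p_1}(u)$.

This difference is a sum of $u$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $v=2u(\rho/n)(1-\rho/n)\ge u/(2n)$, and its fourth moment is at most $v+3v^2$. If $u\ge2n$, then $v\ge1$, and Hölder's inequality bounds its mean absolute value below by $\sqrt v/2$. Hence $g(u)\ge\sqrt{nu}/6$.

Now take $u=\lceil n/(144\epsilon^2)\rceil\ge2n$. Lemma 2, with $\Delta_0=0$ and $\Gamma=2n$, gives

$$
\frac n{288\epsilon}\le g(u)-\epsilon u\le4\delta\overline T+4\sqrt{2n\overline T}.
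$$

By (1), $W\ge c'n/(\epsilon(\epsilon+\delta))$ for an absolute constant $c'>0$. Averaging this with the bound for all policies proves the theorem. ∎
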